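# A SHORT PROOF OF CONSISTENCY FOR PENALIZED-LIKELIHOOD ESTIMATORS OF A MIXING DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Leroux (1992) proved that the maximum-penalized-likelihood estimator of a mixing distribution is strongly consistent and that, in the limit, it does not underestimate the number of components. A short proof is given, based on one application of Fatou's lemma, the strong law of large numbers and compactness. Finite and infinite mixtures are treated together. The assumptions are identifiability, a kernel that is continuous and vanishes at infinity in the parameter, one integrability condition, and a penalty of order $o(n)$ for each number of components up to and including the true one. The conditions on the model are weaker than Leroux's. For AIC and BIC, a variant of the argument removes the integrability condition.

*Key words and phrases.* Mixture model, penalized likelihood, strong consistency, number of components.

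**1. Introduction.** Let $p(y,\theta)$, $\theta\in\Theta$, be probability densities with respect to a $\sigma$-finite measure $\mu$, where $\Theta$ is a Borel subset of a Euclidean space. A *mixing distribution* $F$ on $\Theta$ determines the *mixture density*

$$p_F(y)=\int_\Theta p(y,\theta)\,dF(\theta),$$

and the support points of $F$ are its *components*. Let $Y,Y_1,Y_2,\ldots$ be independent with density $p^*=p_{F^*}$, and put

$$l_n(F)=\sum_{i=1}^n\log p_F(Y_i).$$

An estimator is *consistent* if, with probability 1, it converges weakly ($\to_w$) to $F^*$.

Consistency of the unrestricted maximizer of $l_n$ goes back to Kiefer and Wolfowitz (1956), who applied the covering argument of Wald (1949) to a compactified space of mixing distributions. Pfanzagl (1988), building on Wang (1985), used the convexity of the model to avoid integrability conditions. Streamlined proofs are given by Chafaï and Concordet (2007) and Chen (2017). These proofs start from an estimator that maximizes $l_n$ over a fixed model, exactly or to within $o(n)$. An estimator whose number of components is selected by a penalty is not known in advance to have this property.

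Such estimators are the subject of Theorem 4 of Leroux (1992), whose proof is the only complete one I know under his conditions. He first treats the unrestricted estimator, using the Ascoli–Arzelà theorem and weak convergence of the empirical distribution. He then shows that a best $m$-component approximation to $F^*$ in Kullback–Leibler divergence exists, that its error decreases strictly until $F^*$ is reached, and that the error tends to zero. Next he finds the limit of each constrained maximum of $l_n/n$. Finally he bounds the selected number of components and deduces consistency, with separate arguments for finite and infinite $F^*$. Consistency of the selected number itself requires further assumptions [Keribin (2000), Gassiat and van Handel (2013)] and is not considered here.

The proof below needs none of these intermediate results. It shows that every wrong mixing distribution has a neighborhood on which the likelihood is eventually beaten by one fixed finite mixture. The components of that mixture are taken from the support of $F^*$, so it never has more components than $F^*$ and no division into cases arises. The neighborhood and the finite mixture come out of the same passage to the limit. The bound on the number of components is then a consequence of consistency.

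Several ingredients are borrowed. The covering argument is Wald's, and the compactification is that of Kiefer and Wolfowitz in the form used by Pfanzagl. Comparison with a fixed member of an approximating family is familiar from the method of sieves [Geman and Hwang (1982)]. Mixing in a fixed density to control a logarithm is a device of Wang and Pfanzagl. Leroux himself observed, for the unrestricted estimator, that consistency bounds the number of components. The contribution here is the choice of competitor in Lemma 1, which reduces the whole theorem to a single comparison.

Section 2 defines the estimator and records the one property of it needed for Leroux's theorem. Sections 3.1 and 3.2 contain the proof. Section 3.3 checks that the result contains his, including two points at which his printed hypothesis on the penalty must be corrected. Section 3.4 treats AIC and BIC.

**2. Choosing the number of components.** Let $\hat F_m$ maximize $l_n$ over distributions with at most $m$ components, and let $\hat m_n$ maximize

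$$l_n(\hat F_m)-a_{mn}$$

over $m\ge1$. The penalties $a_{mn}$ are real numbers that may depend on the data. The *maximum-penalized-likelihood estimator* is $\tilde F_n=\hat F_{\hat m_n}$. As in Leroux (1992), the maximizers are taken to exist. Any choice among them is allowed.

If $G$ is a distribution with $m<\infty$ components, then

$$l_n(\tilde F_n)\ \ge\ l_n(G)-2\max_{j\le m}|a_{jn}|. \tag{1}$$

Indeed, if $\hat m_n\ge m$, then $G$ is one of the distributions over which $\tilde F_n$ maximizes $l_n$. If $\hat m_n<m$, then (1) follows from $l_n(\tilde F_n)-a_{\hat m_n n}\ge l_n(G)-a_{mn}$.

**3. Consistency theorems.** Let $S$ be the support of $F^*$ in $\Theta$, and let $m^*\le\infty$ be the number of its points. Three conditions will be used.

A. For every $y$, the function $p(y,\cdot)$ is continuous and vanishes at infinity, that is, $\{\theta:p(y,\theta)\ge\varepsilon\}$ is compact for every $\varepsilon>0$.

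B. If $F$ is a distribution and $p_F=p^*$ a.e. $\mu$, then $F=F^*$.

C. There are a point $\theta_0\in S$ and a measurable function $h$ such that $p(y,\theta)\le h(y)$ for all $y,\theta$, and
$$\mathrm E\log\frac{h(Y)}{p(Y,\theta_0)}<\infty .$$

Condition A makes $\Theta$ locally compact, since each $\theta$ has $p(y,\theta)>0$ for some $y$. Let $\mathscr F$ be the set of measures on $\Theta$ of total mass at most 1, with the vague topology, in which the test functions are the continuous functions vanishing at infinity. We use the standard facts that $\mathscr F$ is compact and metrizable (Helly's selection theorem) and that vague convergence of distributions to a distribution is weak convergence.

By condition A, the map $F\mapsto p_F(y)$ is continuous on $\mathscr F$ for each $y$. For open $U\subset\mathscr F$, put

$$p_U(y)=\sup_{F\in U}p_F(y).$$

This function is measurable, because the supremum may be taken over a countable dense subset of $U$. Densities inside an expectation are evaluated at $Y$. Every expectation below has an integrable positive part, and the value $-\infty$ is allowed.

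3.1. *Comparison with a finite mixture.*

LEMMA 1. *Assume conditions* A–C. *For every $F\in\mathscr F$ other than $F^*$, there are an open set $U\ni F$ and a distribution $G$ on a finite subset of $S$ such that $p_G(Y)>0$ with probability* 1 *and*

$$\mathrm E\log(p_U/p_G)<0 .$$

PROOF. If $p_F=p^*$ a.e., then $F$ has mass 1, and condition B gives $F=F^*$. Hence $d=\int(\sqrt{p_F}-\sqrt{p^*})^2\,d\mu>0$. Since $\log x\le2(\sqrt x-1)$ and $\int p_F\,d\mu\le1$,

$$\mathrm E\log(p_F/p^*)\ \le\ 2\int\sqrt{p_Fp^*}\,d\mu-2\ \le\ -d. \tag{2}$$

Fix $\varepsilon\in(0,1)$ with $\log(1-\varepsilon)>-d$.

Let $U_k$ be the open ball of radius $1/k$ about $F$. Take a sequence dense in $S$, and form $F_k$ from $F^*$ by moving each point to the nearest of the first $k$ terms, breaking ties by index. Then $F_k\to_wF^*$ by bounded convergence. Put

$$G_k=(1-\varepsilon)F_k+\varepsilon\delta_{\theta_0},$$

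which is a distribution on a finite subset of $S$.

With probability 1, both $p^*(Y)$ and $p(Y,\theta_0)$ are positive. At such points

$$\log\frac{p_{U_k}}{p_{G_k}}\le\log\frac{h}{\varepsilon\,p(\cdot,\theta_0)},$$

and the right side has finite expectation by condition C. By continuity, $p_{U_k}\to p_F$ and $p_{G_k}\to(1-\varepsilon)p^*+\varepsilon p(\cdot,\theta_0)\ge(1-\varepsilon)p^*$ pointwise. Fatou's lemma and (2) now give

$$\limsup_k\,\mathrm E\log\frac{p_{U_k}}{p_{G_k}}\ \le\ \mathrm E\log\frac{p_F}{(1-\varepsilon)p^*}\ \le\ -d-\log(1-\varepsilon)\ <\ 0 .$$

Take $U=U_k$ and $G=G_k$ with $k$ large. □

3.2. *Consistency for general penalties.*

THEOREM 1. *Assume conditions* A–C, *and suppose that $a_{mn}/n\to0$ with probability* 1 *for every integer $m\le m^*$. Then, with probability* 1,

$$\tilde F_n\to_wF^*\qquad\text{and}\qquad\liminf_{n\to\infty}\hat m_n\ge m^* .$$

*In particular, $\hat m_n\to\infty$ if $m^*=\infty$.*

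PROOF. Let $F\ne F^*$, and take $U$ and $G$ from Lemma 1. The number $m$ of components of $G$ is finite and at most $m^*$. Whenever $\tilde F_n\in U$, inequality (1) gives

$$-\frac2n\max_{j\le m}|a_{jn}|\ \le\ \frac{l_n(\tilde F_n)-l_n(G)}n\ \le\ \frac1n\sum_{i=1}^n\log\frac{p_U(Y_i)}{p_G(Y_i)} .$$

With probability 1, the left side tends to 0 and, by the strong law, the right side tends to a negative limit. So $\tilde F_n\in U$ for only finitely many $n$.

Countably many of these open sets $U$ cover the separable metric space $\mathscr F\setminus\{F^*\}$. Hence, with probability 1, the sequence $\tilde F_n$ has no cluster point other than $F^*$. Since $\mathscr F$ is compact, $\tilde F_n\to_wF^*$.

Finally, for an integer $m\le m^*$, choose $m$ disjoint open subsets of $\Theta$ that meet $S$. Each has positive mass under $F^*$, and therefore, by weak convergence, under $\tilde F_n$ for all large $n$. Thus $\hat m_n\ge m$ for all large $n$. □

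An unrestricted maximum-likelihood estimator satisfies (1) with no error term, so the same proof establishes its consistency under A–C.

3.3. *Relation to Leroux's hypotheses.* Leroux's conditions 1 and 2 imply A. [The interval $[a,b]$ in his condition 2 is understood as a compact subset of $\Theta$, in agreement with the definition of vanishing at infinity in his Section 1.] His identifiability property implies B.

His conditions 3 and 5 provide a set $\Omega$ of positive $F^*$-measure such that $p(\cdot,\theta)>0$ and $\mathrm E[\log p(Y,\theta)]^-<\infty$ for $\theta\in\Omega$. His condition 4 provides a majorant $h$ with $\mathrm E|\log h(Y)|<\infty$. Since $F^*(S)=1$, there is a point $\theta_0\in\Omega\cap S$, and C follows from

$$\log\frac{h}{p(\cdot,\theta_0)}\le|\log h|+[\log p(\cdot,\theta_0)]^- .$$

Continuity in $y$, the set $Z$ of his condition 3, and monotonicity of the penalty are not needed.

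His growth condition on the penalty is printed as $\limsup_n a_{mn}/n=0$ for $m<m^*$. It must be read as including $m=m^*$ when $m^*$ is finite, and as asserting a limit, which is automatic for nonnegative penalties. His proof uses both points, and the statement is false without either. To see this, let $m^*=2$ and consider the two nondecreasing penalties

- $a_{1n}=0$, and $a_{mn}=n^2$ for $m\ge2$;
- $a_{1n}=-n^2$ for odd $n$, and $a_{mn}=0$ otherwise.

The first violates only the requirement at $m=m^*$, and the second only the existence of the limit. By condition C, with probability 1,

$$\sup_m\,l_n(\hat F_m)-l_n(\hat F_1)\le\sum_{i=1}^n\log\frac{h(Y_i)}{p(Y_i,\theta_0)}=O(n),$$

so both penalties give $\hat m_n=1$ for all large odd $n$.

With the condition read correctly, Theorem 1 contains Leroux's Theorem 4. Since subtracting $a_{1n}$ from every penalty does not change the estimator, it even suffices that $(a_{mn}-a_{1n})/n\to0$ with probability 1 for each integer $m\le m^*$.

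3.4. *AIC and BIC.* This subsection is a supplement and is not needed for Leroux's theorem. Its purpose is to remove condition C, which can be a real restriction.

EXAMPLE (Normal mean). For normal densities with mean $\theta\in\mathbb R$ and known variance $\sigma^2$, conditions A and B hold for every $F^*$. The smallest $h$ is constant, and $\log\{h/p(y,\theta_0)\}=(y-\theta_0)^2/2\sigma^2$. So C holds exactly when $F^*$ has a finite second moment. Leroux's condition 5 needs the same moment, although his Example 3 lists no restriction.

For AIC the increment $a_{m+1,n}-a_{mn}$ is $1+\dim\theta$, and for BIC it is $\frac12(1+\dim\theta)\log n$. When the increments are uniformly $o(n)$, the competitor may depend on $\tilde F_n$, and Pfanzagl's convexity argument applies.

THEOREM 2. *Assume conditions* A *and* B, *and suppose that $b_n=\sup_m|a_{m+1,n}-a_{mn}|$ satisfies $b_n/n\to0$ with probability* 1. *Then the conclusions of Theorem* 1 *hold.*

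PROOF. Let $F\ne F^*$, and define $d$, $U_k$ and $F_k$ as in the proof of Lemma 1. Neither these definitions nor (2) use condition C. The ball $U_k$ contains $(1-t)F+tF^*$ for some $t>0$, so $p_{U_k}>0$ wherever $p^*>0$. At such points,

$$r_k=\log\frac{2p_{U_k}}{p_{U_k}+p_{F_k}}\le\log2,\qquad \lim_k r_k=\log\frac{2p_F}{p_F+p^*}\le\frac12\log\frac{p_F}{p^*},$$

the last step by the inequality of arithmetic and geometric means. By Fatou's lemma and (2), we may fix $k$ with $\mathrm E\,r_k<0$.

With probability 1, some finite mixture is positive at each of $Y_1,\ldots,Y_n$, so $l_n(\tilde F_n)$ is finite. The distribution $\frac12(\tilde F_n+F_k)$ has at most $\hat m_n+k$ components. Therefore, whenever $\tilde F_n\in U_k$,

$$-kb_n\ \le\ l_n(\tilde F_n)-l_n\bigl(\tfrac12(\tilde F_n+F_k)\bigr)\ \le\ \sum_{i=1}^n r_k(Y_i).$$

The first inequality follows from the definition of $\hat m_n$. The second holds because $x/(x+c)$ is nondecreasing in $x>0$ for $c\ge0$. By the strong law, with probability 1, $\tilde F_n\in U_k$ for only finitely many $n$. The last two paragraphs of the proof of Theorem 1 now apply unchanged. □

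In particular, AIC and BIC give consistent estimators for normal mean mixtures with known variance, whatever the mixing distribution.

## REFERENCES

CHAFAÏ, D. and CONCORDET, D. (2007). On the strong consistency of asymptotic M-estimators. *J. Statist. Plann. Inference* **137** 2774–2783.

CHEN, J. (2017). Consistency of the MLE under mixture models. *Statist. Sci.* **32** 47–63.

GASSIAT, E. and VAN HANDEL, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* **59** 1115–1128.

GEMAN, S. and HWANG, C.-R. (1982). Nonparametric maximum likelihood estimation by the method of sieves. *Ann. Statist.* **10** 401–414.

KERIBIN, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā Ser. A* **62** 49–66.

KIEFER, J. and WOLFOWITZ, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27** 887–906.

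LEROUX, B. G. (1992). Consistent estimation of a mixing distribution. *Ann. Statist.* **20** 1350–1360.

PFANZAGL, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *J. Statist. Plann. Inference* **19** 137–158.

WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.

WANG, J.-L. (1985). Strong consistency of approximate maximum likelihood estimators with applications in nonparametrics. *Ann. Statist.* **13** 932–946.
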